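# Near-Tight Bounds for Distributed $k$-Median and $k$-Means Coresets at Every Failure Probability

Claude

*Autonomous unpublished manuscript*

## Abstract

Cohen-Addad, Wang, Woodruff, and Zhou recently gave protocols that construct a $(1+\varepsilon)$-coreset for Euclidean $(k,z)$-clustering across $s$ sites. In their communication bounds, $s$ multiplies neither the dimension $d$ nor $1/\varepsilon$. Their protocols fail with constant probability. We determine how much of this saving survives at failure probability $2^{-\lambda}$. For $1\le z\le2$, the communication complexity in bits is

$$\tilde\Theta\Big(s\min\{k+\lambda,\,dk\}+\frac{\min\{dk+\lambda,\,sdk\}}{\varepsilon^2}\Big)$$

in the coordinator model and

$$\tilde\Theta\Big(s+k\min\Big\{s,\frac{\lambda}{\varepsilon^2}\Big\}+\frac{\min\{dk+\lambda,\,sdk\}}{\varepsilon^2}\Big)$$

in the blackboard model. In particular, zero-error protocols need $\tilde\Omega(sdk/\varepsilon^2)$ bits even with interaction and broadcast, so they do essentially no better than sending one summary per site.

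The lower bounds hold for every fixed $z\ge1$. They assume $k\ge2$, small $\varepsilon$, $d\ge20\log(1/\varepsilon)$, and a polynomially large dataset and grid. The protocols use unbounded local computation. The notation hides polylogarithmic factors, including in the dataset and grid sizes.

## 1 Introduction

In Euclidean $(k,z)$-clustering, a dataset $X$ of at most $n$ points of the grid $[\Delta]^d$ is to be served by a set $C\subset\mathbb R^d$ of at most $k$ centers, at cost

$$\operatorname{cost}(X,C)=\sum_{x\in X}\operatorname{dist}(x,C)^z .$$

The cases $z=1$ and $z=2$ are $k$-median and $k$-means. When $X$ is divided among $s$ sites, a basic task is to produce a *coreset*, a weighted set that preserves the cost of every $C$, using few bits of communication.

The obvious protocol has each site summarize its own data, and so pays $s$ times for a summary. Cohen-Addad, Wang, Woodruff, and Zhou [CWWZ26] avoid this. For $z\le2$, and suppressing logarithms, they use $\tilde O(sk+dk/\varepsilon^4)$ bits in the coordinator model and $\tilde O(s+dk/\varepsilon^4)$ bits in the blackboard model. They emphasize that no point has to be sent to all sites, and that accuracy is not paid for once per site.

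These protocols are shown to succeed with probabilities $0.96$ and $0.97$. Repetition lowers the failure probability to $2^{-\lambda}$, but multiplies the whole cost by $\lambda$. We ask how reliable a protocol can be before $s$ must multiply $d$ and $1/\varepsilon$ again.

### 1.1 Our Contributions

Let $\delta\in[0,1/3]$ be the failure probability and let $\lambda=\log(1/\delta)$, with $\lambda=\infty$ for zero error. Our lower bounds assume

$$k\ge2,\qquad \varepsilon\le\varepsilon_0,\qquad d\ge20\log(1/\varepsilon),\qquad n\ge sk/\varepsilon^2,\qquad \Delta\ge kd^2, \tag{$\star$}$$

where $\varepsilon_0>0$ depends only on $z$.

**The coordinator model.** Here each site has a private channel to a coordinator.

**Theorem 1.1.** *Let $1\le z\le2$ and assume $(\star)$. The communication complexity of producing a $(1+\varepsilon)$-coreset with failure probability $2^{-\lambda}$ in the coordinator model is*

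$$\tilde\Theta\Big(s\min\{k+\lambda,\,dk\}+\frac{\min\{dk+\lambda,\,sdk\}}{\varepsilon^2}\Big).$$

Thus failure probability $2^{-k}$ is free, up to logarithmic factors. Each further bit of confidence costs about $s+\varepsilon^{-2}$ bits until $\lambda=dk$, at which point one might as well send $k$ centers to every site. After that, each bit of confidence costs about $\varepsilon^{-2}$ bits until $\lambda=sdk$.

**The blackboard model.** Here every message is seen by all sites.

**Theorem 1.2.** *Let $1\le z\le2$ and assume $(\star)$. The communication complexity of producing a $(1+\varepsilon)$-coreset with failure probability $2^{-\lambda}$ in the blackboard model is*

$$\tilde\Theta\Big(s+k\min\Big\{s,\frac{\lambda}{\varepsilon^2}\Big\}+\frac{\min\{dk+\lambda,\,sdk\}}{\varepsilon^2}\Big).$$

In this model, failure probability $2^{-d}$ is free. The middle term is the price of estimating $k$ cluster sizes. Once $\lambda\ge\varepsilon^2s$, it restores the $sk$ term that broadcasting had removed.

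In both theorems, the lower bound holds for every fixed $z\ge1$, and the upper bound does not need $(\star)$. At zero error we obtain the following explicit bounds.

**Corollary 1.3.** *Fix $z\ge1$ and assume $(\star)$. Every deterministic or zero-error protocol uses $\Omega\big(sdk/(\varepsilon^2\log^8(1/\varepsilon))\big)$ expected bits on some input, in either model. In the coordinator model it also needs $\Omega(sdk\log\Delta)$ bits.*

| Failure probability | Coordinator model | Blackboard model |
|---|---|---|
| constant, [CWWZ26] | $\tilde O(sk+dk/\varepsilon^4)$ | $\tilde O(s+dk/\varepsilon^4)$ |
| $2^{-\min\{d,k\}}$, this work | $\tilde\Theta(sk+dk/\varepsilon^2)$ | $\tilde\Theta(s+dk/\varepsilon^2)$ |
| $2^{-dk}$, this work | $\tilde\Theta(sdk+dk/\varepsilon^2)$ | $\tilde\Theta(s+\min\{sk,dk^2/\varepsilon^2\}+dk/\varepsilon^2)$ |
| at most $2^{-sdk}$, this work | $\tilde\Theta(sdk/\varepsilon^2)$ | $\tilde\Theta(sdk/\varepsilon^2)$ |

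*Figure 1: Communication in bits for $1\le z\le2$, under $(\star)$.*

The exponent of $1/\varepsilon$ in our protocols is smaller than that of [CWWZ26]. This does not contradict the coreset lower bounds of [HLW24, HHLX26], which count points rather than bits. On the other hand, our decoder takes exponential time, and we suppress factors of $\log(n\Delta)$ that [CWWZ26] track. We do not determine the complexity for $z>2$.

The earlier lower bounds that we know of do not grow with $\lambda$. They are $\Omega(sk)$ in the coordinator model [CSWZ16], and $\Omega(dk\log\Delta+dk\min\{\varepsilon^{-2},d/\log d\})$ for storing one summary of a large dataset [ZTHH24]. The closest results for other problems are deterministic lower bounds for distributed $\varepsilon$-approximations [HY14] and covariance sketches [HLZZ21], and the $\varepsilon^{-2}\log(1/\delta)$ lower bounds for sketching and streaming [JW13].

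**Technical novelties.** Our main tool, Lemma 4.3, shows that a cheap protocol errs on many inputs of a rectangle. It tilts the inputs of all sites in a common direction, at a cost in probability that does not depend on $\varepsilon$. The hard instance reads parities from projection levels on the Boolean cube. That device appears in [HHLX26] and is related to the Fourier analysis in [LWW21]. The protocols combine the center-plus-offset representation of [ZTHH24, CWWZ26] with multilevel Monte Carlo estimation [Hei01, Gil08].

## 2 Preliminaries

Logarithms are base two, $[m]=\{1,\dots,m\}$, and $L=\log(4nd\Delta sk/\varepsilon)$. The notations $\tilde O,\tilde\Omega,\tilde\Theta$ hide factors polynomial in $L$. Constants may depend on $z$. Site $i$ holds a possibly empty multiset $X_i$, and $X$ is their union with multiplicity. We write $\mathrm{OPT}=\min_{|C|\le k}\operatorname{cost}(X,C)$.

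**Definition 2.1 (Coreset).** A weighted set $S\subset\mathbb R^d$ is a *$(1+\varepsilon)$-coreset* of $X$ if its weighted cost satisfies $\operatorname{cost}(S,C)\in(1\pm\varepsilon)\operatorname{cost}(X,C)$ whenever $1\le|C|\le k$.

Messages are self-delimiting. In the coordinator model, the coordinator chooses who speaks and produces the output, and a site sees only its own channel. In the blackboard model, the board and any public coins determine the next speaker and the output.

Our lower bounds allow public coins and coresets of any size. They bound the *expected cost*, meaning the expected communication on the worst input. Our upper bounds use private coins and bound the worst-case communication.

We use the following known results.

**Fact 2.2 (Marton [Mar86]).** *Let $Y$ be uniform on a subset of $\{\pm1\}^N$ of density $\alpha$. Then $Y$ can be coupled with a uniform $U\in\{\pm1\}^N$ so that their Hamming distance satisfies $\mathbb E\,d_H(Y,U)\le\sqrt{N\ln(1/\alpha)/2}$.*

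**Fact 2.3 (Bernstein's inequality).** *A real polynomial $P$ of degree at most $N$ satisfies $|P'(0)|\le N\max_{[-1,1]}|P|$.*

**Fact 2.4 (Achlioptas [Ach03]).** *A normalized random sign matrix with $O(\theta^{-2}\log(1/\beta))$ rows preserves the squared norm of a fixed vector within $1\pm\theta$, with probability at least $1-\beta$.*

**Fact 2.5 (Stable sketches, Indyk [Ind06]).** *Let $1\le z\le2$ and $1/(4L)\le\gamma\le1/2$. With shared coins, a list of at most $n$ grid points has a sketch of $O(L\gamma^{-2}\log(1/\beta))$ bits with the following property. For fixed lists $(x_t)$ and $(a_t)$ of equal length, their sketches determine $\sum_t\|x_t-a_t\|^z$ within a factor $1\pm\gamma$, with probability at least $1-\beta$.*

This is Indyk's median estimator applied to measurements $\sum_t\langle g_t,x_t\rangle$, where the independent vectors $g_t$ have characteristic function $\exp(-\|\xi\|_2^z)$. The difference of two measurements is a standard $z$-stable variable times $(\sum_t\|x_t-a_t\|^z)^{1/z}$. This factor is zero or at least one, so measurements can be rounded and truncated to $O(L)$ bits.

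**Fact 2.6 (Newman [New91]).** *Suppose a procedure with shared coins fails with probability at most $\beta$ on each of $2^I$ instances. Then its coins can be generated from a seed of $\log(I/\beta)+O(1)$ bits, with failure probability at most $2\beta$ on each instance.*

Indeed, by a Chernoff bound and a union bound, a random list of $O(I/\beta)$ coin strings works.

**Theorem 2.7 ([CSWZ16], Theorem 4.1 and its proof).** *Suppose each site holds a subset of $k+1$ fixed points. Deciding with probability $0.99$ whether the union has more than $k$ distinct points requires $\Omega(sk)$ bits in the coordinator model.*

We invoke Theorem 2.7 only when $s$ exceeds a large constant times $\log k$.

## 3 Technical Overview

**Why the usual arguments fall short.** Our hard instance gives each site $MK$ random signs, where $M\approx\varepsilon^{-2}$ and $K\approx dk$. A deterministic lower bound only has to find one bad input in every large rectangle. That yields failure probability about $2^{-sMK}$, whereas the true threshold is $2^{-\Theta(sK)}$. For upper bounds, repeating a whole protocol multiplies its per-site cost by $\lambda$. Sampling whole points also multiplies $\lambda$ by $d$.

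**Tilting a rectangle.** We place the signs so that a coreset reveals each Walsh–Hadamard coefficient of the sum of the sites' inputs. Each coefficient is a vector in $\mathbb R^K$. In a large rectangle, each site's input is close to uniform, so some coefficient still fluctuates. Forcing this fluctuation toward a prescribed sign pattern costs only a factor $2^{-K}$ in probability. If every site is forced toward the same pattern, the fluctuations add up and the output is wrong.

**Separating set-up from sampling.** The protocols first assign each point to one of $k$ anchors. This is the only step that involves all sites. They then repeat a trial that costs $\tilde O(\varepsilon^{-2})$ bits and estimates the cost of any fixed $C$ with constant probability. A trial describes many sampled points coarsely and a few finely. The median of $\tilde O(dk+\lambda)$ trials is accurate on a whole net of center sets. The same estimates are used to improve the anchors.

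## 4 Lower Bounds in the Blackboard Model

Throughout Sections 4 and 5, fix $z\ge1$ and assume $(\star)$. A coordinator protocol with all coins made public is a blackboard protocol, so this section applies to both models.

A *rectangle* is a product of sets of inputs, one set for each site.

**Lemma 4.1.** *Consider a protocol with expected cost $B$ and failure probability $\delta$ on a finite product set of inputs. There are a rectangle of density at least $2^{-2B}$ and a single output that is correct on all but a $2\delta$ fraction of that rectangle.*

*Proof.* With the coins fixed, the transcripts partition the inputs into rectangles. Draw the coins and a uniform input, and consider the rectangle containing the input. The expectation of $\log(1/\text{density})$ is the entropy of the transcript given the coins, which is at most $B$. The expected fraction of errors in the rectangle is at most $\delta$. By Markov's inequality, each quantity exceeds twice its bound with probability less than $1/2$. ∎

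### 4.1 The Hard Instance

Let $M=2^h$ be the largest power of two not exceeding $c/(\varepsilon^2\log^8(1/\varepsilon))$, for a small constant $c>0$. Taking $\varepsilon_0$ small makes $M$ larger than any required constant. Let $d'$ be the largest perfect square not exceeding $3d/4$, and set $\kappa=\lfloor k/2\rfloor$ and $K=\kappa d'$. By $(\star)$,

$$h\le2\log(1/\varepsilon),\qquad 1+2h+d'\le d,\qquad K\ge h+5,\qquad dk/16\le K\le dk .$$

Only $m\le s$ sites hold points. Site $i$ has a sign matrix $Y_i\in\{\pm1\}^{M\times K}$, with rows $Y_i[u]$ indexed by $u\in\{0,1\}^h$. Each row is divided into blocks $Y_i[u,j]\in\{\pm1\}^{d'}$ for $j\in[\kappa]$. The site holds the points

$$x_{i,u,j}=\Big(j(h+2),\ u,\ \mathbf 1-u,\ Y_i[u,j]/\sqrt{d'}\Big),$$

padded with zeros. Call the resulting dataset $X(Y)$. It has at most $sk/\varepsilon^2$ points. Multiplying all coordinates by $\sqrt{d'}$ and adding $2$ puts it in $[\Delta]^d$. This transformation preserves coresets, so we work with the unscaled points.

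For $w\in\{0,1\}^h$ and $e\in\{\pm1\}^K$, define

$$\widehat Y_i(w)=\frac1{\sqrt M}\sum_u(-1)^{u\cdot w}\,Y_i[u],\qquad \Lambda_{w,e}(Y)=\frac1{mK\sqrt M}\sum_{i=1}^m\langle\widehat Y_i(w),e\rangle ,$$

where $u\cdot w$ is the integer inner product. Note that $|\Lambda_{w,e}|\le1$. We first show that a coreset nearly determines all of these numbers.

**Lemma 4.2.** *If $X(Y)$ and $X(Y')$ have a common $(1+\varepsilon)$-coreset, then for all $w$ and $e$,*

$$|\Lambda_{w,e}(Y)-\Lambda_{w,e}(Y')|\le\frac1{10\sqrt M}.$$

*Proof.* Fix $w$, $e=(e_1,\dots,e_\kappa)$, and $\ell\in\{0,\dots,h\}$. Let $|w|$ be the Hamming weight of $w$, and put $\tau_0=1/(4h)$. For $|\tau|\le\tau_0$, let $C_\tau$ consist of the centers

$$c_j=\Big(j(h+2),\,0,\,0,\,\frac{\tau e_j}{\sqrt{d'}}\Big),\qquad c'_j=\Big(j(h+2),\,\frac{2\ell+1}{|w|}\,w,\,0,\,0\Big),\qquad j\in[\kappa].$$

If $w=0$, omit the $c'_j$. With $p_{i,u,j}=\langle Y_i[u,j],e_j\rangle/d'\in[-1,1]$, we have

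$$\|x_{i,u,j}-c_j\|^2=h+1+\tau^2-2\tau p_{i,u,j},$$

$$\|x_{i,u,j}-c'_j\|^2=h+1+\frac{2\ell+1}{|w|}\,(2\ell+1-2\,u\cdot w).$$

The first quantity differs from $h+1$ by less than $1/h$, and the second by at least $1/h$. Centers with another index $j$ are at distance at least $h+2$. Hence $x_{i,u,j}$ is served by $c_j$ if $u\cdot w\le\ell$, and by $c'_j$ otherwise. The average cost per point is therefore

$$\phi_Y(\tau)=\phi_0+\frac1{m\kappa M}\sum_{i,j}\ \sum_{u:\,u\cdot w\le\ell}\big(h+1+\tau^2-2\tau p_{i,u,j}\big)^{z/2},$$

where $\phi_0$ depends on neither $Y$ nor $\tau$. In particular,

$$\phi_Y'(0)=-z(h+1)^{z/2-1}S_\ell(Y),\qquad\text{where}\quad S_\ell(Y)=\frac1{m\kappa M}\sum_{i,j}\ \sum_{u:\,u\cdot w\le\ell}p_{i,u,j}.$$

Define

$$g(\xi)=\frac{\phi_Y(\tau_0\xi)-\phi_{Y'}(\tau_0\xi)}{2(h+3)^{z/2}}.$$

The common coreset gives $|\phi_Y-\phi_{Y'}|\le\varepsilon(\phi_Y+\phi_{Y'})$, so $|g|\le\varepsilon$ on $[-1,1]$. For complex $|\tau|\le2\tau_0$, each number $h+1+\tau^2-2\tau p_{i,u,j}$ has positive real part and modulus at most $h+3$. So $g$ extends analytically to $|\xi|\le2$ with $|g|\le1$, and its $r$-th Taylor coefficient has modulus at most $2^{-r}$.

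The Taylor polynomial of degree $N=\lceil\log(1/\varepsilon)\rceil$ is thus bounded by $2\varepsilon$ on $[-1,1]$. Fact 2.3 gives $|g'(0)|\le2N\varepsilon$, and hence

$$|S_\ell(Y)-S_\ell(Y')|=O(\varepsilon Nh^2).$$

Finally, parity is a combination of thresholds:

$$\Lambda_{w,e}=(-1)^hS_h+2\sum_{\ell<h}(-1)^\ell S_\ell .$$

The difference in the lemma is therefore $O(\varepsilon\log^4(1/\varepsilon))$. This is at most $1/(10\sqrt M)$ when $c$ is small enough. ∎

### 4.2 Large Rectangles Contain Many Errors

**Lemma 4.3.** *Let $\mathcal R=A_1\times\dots\times A_m$, with $A_i\subseteq\{\pm1\}^{M\times K}$, have density at least $2^{-mMK/10^4}$. Every weighted set fails to be a $(1+\varepsilon)$-coreset of $X(Y)$ for at least a $2^{-mK}/(8\sqrt M)$ fraction of the $Y\in\mathcal R$.*

*Proof.* Let $\mu$ be uniform on $\mathcal R$, and let $E\subseteq\mathcal R$ be the set of failures. We may assume that there is some $Y^0\in\mathcal R\setminus E$.

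*Finding a coefficient that fluctuates.* Use Fact 2.2 to couple a uniform $Y_i\in A_i$ with a uniform sign matrix $U_i$. By Cauchy–Schwarz and the density assumption,

$$\sum_i\mathbb E\,d_H(Y_i,U_i)\le mMK/100.$$

Parseval's identity gives $\sum_w\|\widehat Y_i(w)-\widehat U_i(w)\|_2^2=4\,d_H(Y_i,U_i)$. So some $w$ satisfies $\sum_i\mathbb E\|\widehat Y_i(w)-\widehat U_i(w)\|_2^2\le mK/25$. Fix this $w$. By Cauchy–Schwarz again,

$$\sum_i\mathbb E\|\widehat Y_i(w)-\widehat U_i(w)\|_1\le mK/5 .$$

The $K$ coordinates of $\widehat U_i(w)$ are independent and symmetric. Each has second moment $1$ and fourth moment at most $3$, so by Hölder's inequality its expected absolute value is at least $1/\sqrt3$. Let $\sigma_i\in\{\pm1\}^K$ be the sign pattern of $\widehat U_i(w)$, with zeros resolved by fair coins. Then $\sigma_i$ is uniform, and

$$\sum_i\mathbb E\langle\widehat Y_i(w),\sigma_i\rangle\ge\Big(\frac1{\sqrt3}-\frac15\Big)mK\ge0.35\,mK. \tag{1}$$

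*Aligning the sites.* For $e\in\{\pm1\}^K$, let $\nu_e$ be the product over $i$ of the law of $Y_i$ conditioned on $\sigma_i=e$. Each conditioning event has probability $2^{-K}$, so

$$\nu_e(E)\le2^{mK}\mu(E).$$

Now draw $e$ uniformly and $Y\sim\nu_e$. For each $i$, the pair $(Y_i,e)$ has the same law as $(Y_i,\sigma_i)$ in the coupling. So (1) gives $\mathbb E\,\Lambda_{w,e}(Y)\ge0.35/\sqrt M$. On the other hand, $\mathbb E\,\Lambda_{w,e}(Y^0)=0$, because $Y^0$ is fixed and $\Lambda_{w,e}$ is linear in $e$.

By Lemma 4.2, the difference $\Lambda_{w,e}(Y)-\Lambda_{w,e}(Y^0)$ is at most $0.1/\sqrt M$ when $Y\notin E$. It is always at most $2$. Thus

$$\frac{0.35}{\sqrt M}\le\frac{0.1}{\sqrt M}+2\cdot2^{mK}\mu(E),$$

which is the claim. ∎

**Theorem 4.4.** *Every protocol with failure probability $2^{-\lambda}\le1/3$ has expected cost*

$$B=\Omega\Big(\frac{\min\{dk+\lambda,\,sdk\}}{\varepsilon^2\log^8(1/\varepsilon)}\Big).$$

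*Proof.* Suppose first that $\lambda\ge2K$, and take $m=\min\{s,\lfloor\lambda/(2K)\rfloor\}$. Since $K\ge h+5$,

$$2\delta\le2^{1-2mK}<2^{-mK}/(8\sqrt M).$$

Lemmas 4.1 and 4.3 then force $2B\ge mMK/10^4$. Moreover, $mK=\Omega(\min\{dk+\lambda,sdk\})$.

If $\lambda<2K$, take $m=1$. Lemma 4.1 gives an output that is correct on a set of density at least $2^{-2B}/3$. With one active site, this set is itself a rectangle, and it contains no errors. Lemma 4.3 gives $2B+2\ge MK/10^4$. This suffices because $dk+\lambda=O(K)$. ∎

### 4.3 The Cost of Cluster Sizes

**Lemma 4.5.** *If $\lambda\ge d$, every protocol with failure probability $2^{-\lambda}$ has expected cost $\Omega(k\min\{s,\lambda/\varepsilon^2\})$.*

*Proof.* Let $m=\min\{s,\lfloor\lambda/(1000\varepsilon^2)\rfloor\}\ge1$, and fix distinct grid points $v_1,\dots,v_k$. Site $i\le m$ has $Y_i\in\{0,1\}^k$ and holds $v_j$ if $Y_{ij}=1$. Let $n_j(Y)=\sum_iY_{ij}$. Evaluating a coreset at $\{v_l:l\ne j\}$ determines $n_j$ within $\varepsilon m$.

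Suppose the expected cost is at most $mk/40$. Lemma 4.1 gives a rectangle of density at least $2^{-mk/20}$. Let $\mu$ be its uniform distribution and $E$ its set of errors, so that $\mu(E)\le2\delta$.

By subadditivity of entropy, some $j$ has $\sum_iH(Y_{ij})\ge0.95m$. A bit with mean outside $[1/4,3/4]$ has entropy below $0.82$. So at least $m/2$ sites have $p_i:=\Pr_\mu[Y_{ij}=1]\in[1/4,3/4]$. For each such site, raise this probability to $p_i+8\varepsilon$, keeping the law of $Y_i$ given $Y_{ij}$ unchanged. The resulting product distribution $\nu$ satisfies

$$\mathbb E_\mu\Big[\Big(\frac{d\nu}{d\mu}\Big)^2\Big]\le\Big(1+\frac{64\varepsilon^2}{3/16}\Big)^m\le\exp(342\varepsilon^2m).$$

By Cauchy–Schwarz, both $\mu(E)$ and $\nu(E)$ are at most $\theta:=\sqrt{\mu(E)}\exp(171\varepsilon^2m)$. For independent $Y\sim\mu$ and $Y'\sim\nu$, it follows that

$$4\varepsilon m\le\mathbb E[n_j(Y')-n_j(Y)]\le2\varepsilon m+2\theta m .$$

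Hence $\theta\ge\varepsilon$, and $\mu(E)\ge\varepsilon^2\exp(-342\varepsilon^2m)\ge\varepsilon^22^{-\lambda/2}$. Since $\lambda\ge20\log(1/\varepsilon)$, this exceeds $2\delta$, a contradiction. ∎

**Lemma 4.6.** *Every protocol with failure probability at most $1/3$ has expected cost at least $s/3$.*

*Proof.* Give every site the same point $v$. Changing the point of site $i$ makes $\operatorname{cost}(X,\{v\})$ positive, so no output is correct for both inputs. The two executions agree unless site $i$ speaks. Hence site $i$ speaks on the first input with probability at least $1/3$. ∎

Theorem 4.4 and Lemmas 4.5 and 4.6 prove the lower bound in Theorem 1.2. When $\lambda<d$, the middle term is at most $dk/\varepsilon^2$, so Theorem 4.4 covers it.

## 5 Lower Bounds in the Coordinator Model

On private channels, each site has to be checked separately. We use the standard collision argument for equality.

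**Lemma 5.1.** *Every coordinator protocol with failure probability $2^{-\lambda}\le1/3$ has expected cost $\Omega(s\min\{\lambda,dk\log\Delta\})$.*

*Proof.* Let $\mathcal F$ be the family of $k$-subsets of the grid. Since $\Delta\ge k$, we have $\log|\mathcal F|\ge k(d-1)\log\Delta$. Let $\Pi_i(Y)$ be the transcript on channel $i$ when every site holds $Y\in\mathcal F$.

Draw independent uniform $Y,Y'\in\mathcal F$ and use the same coins for both. Suppose that $Y\ne Y'$ and $\Pi_i(Y)=\Pi_i(Y')$. Then giving $Y'$ to site $i$ and $Y$ to the other sites produces the same output as giving $Y$ to everyone. The center set $Y$ has positive cost on the first of these inputs and zero cost on the second, so one execution fails. Therefore

$$\Pr[\Pi_i(Y)=\Pi_i(Y')]\le2\delta+1/|\mathcal F| .$$

Entropy is at least the negative logarithm of the collision probability. With Jensen's inequality, this gives

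$$H(\Pi_i\mid\text{coins})\ge\min\{\lambda,\log|\mathcal F|\}-2.$$

A channel transcript of $b$ bits, with their directions, has a prefix-free encoding of $3b+1$ bits. So every channel carries at least $(\min\{\lambda,\log|\mathcal F|\}-3)/3$ bits in expectation. Sum over $i$, and use Lemma 4.6 when $\lambda\le6$. ∎

A coreset reveals whether $\mathrm{OPT}=0$, that is, whether $X$ has at most $k$ distinct points. Truncating long executions and taking a majority of $O(1)$ runs turns a coreset protocol into a protocol for Theorem 2.7. This gives a lower bound of $\Omega(sk)$. When $s=O(\log k)$, Theorem 4.4 already gives $\tilde\Omega(sk)$.

Together with Lemma 5.1 and Theorem 4.4, this proves the lower bound in Theorem 1.1. Setting $\lambda=\infty$ in those two results proves Corollary 1.3.

## 6 Matching Protocols in Both Models

Let $1\le z\le2$. We may assume that $X=(x_t)_t$ is nonempty and that $\varepsilon$ is below a small absolute constant. Until the last step of the proof we also assume $\lambda\le2sdk$. Put $\delta'=\delta/(20L)$.

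The *referee* is the coordinator in the coordinator model. In the blackboard model, every site simulates the referee from the board, and site 1 posts its random choices. The sites begin by reporting the sizes of their datasets.

### 6.1 Anchoring the Points

Define the set-up cost

$$P=\begin{cases}s+k\min\{s,\lambda/\varepsilon^2\}&\text{in the blackboard model,}\\ s\min\{k+\lambda,dk\}&\text{in the coordinator model.}\end{cases}$$

**Lemma 6.1.** *Suppose the referee knows $A\subseteq[\Delta]^d$ with $1\le|A|\le k$. There is a private-coin protocol using $\tilde O(P)$ bits that assigns an anchor $a_t\in A$ to each $x_t$. Write $r_t=\|x_t-a_t\|$ and $R=\sum_tr_t^z$, and let $n_a$ count the points with anchor $a$. With probability at least $1-\delta'$, the following hold.*

1. *$R\le27\operatorname{cost}(X,A)$, and the referee knows whether $R=0$.*
2. *The referee knows $\tilde n_a\in(1\pm\varepsilon)n_a$ for every $a\in A$.*
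3. *If $R>0$, a shared-coin procedure* Sample *is available at $\tilde O(1)$ bits per call. Each call independently draws a probability vector $q$ and an index $t\sim q$. The site holding $x_t$ learns $t$, and the referee learns that site, $a_t$, and $q_t$. With probability at least $1-\varepsilon^4$, the vector $q$ is* good, *meaning that $q_t\ge r_t^z/(6R)$ for all $t$.*

*Proof.* **Blackboard model.** Each point takes its nearest anchor, and each site posts its sum of the integers $\lceil r_t^z\rceil$. To sample, choose a site in proportion to its sum. That site chooses $t$ in proportion to $\lceil r_t^z\rceil$, and posts this integer and the index of $a_t$. Each $r_t$ is zero or at least one, so $q_t\ge r_t^z/(2R)$.

For the counts, use the cheaper of two methods. The first posts all local counts, using $O(skL)$ bits.

The second sets $Q=\Theta(\varepsilon^{-2}\log(kL/\delta'))$. For each $0\le j\le\lceil\log n\rceil$, every point is marked at level $j$ independently with probability $2^{-j}$. The sites take turns posting the pair $(a,j)$ for each marked point with anchor $a$, omitting pairs that have already appeared $Q$ times. This uses $\tilde O(s+k\lambda/\varepsilon^2)$ bits. For each $a$, take the least $j$ whose pair appears fewer than $Q$ times, and let $\tilde n_a$ be $2^j$ times its count.

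If $n_a<Q$, this estimate is exact. Otherwise choose $j^*$ with $n_a2^{-j^*}\in[Q/4,Q/2)$. By Chernoff bounds, with probability at least $1-\delta'$, for every $a$ the numbers of marks at all levels $j\le j^*$ are within $1\pm\varepsilon$ of their means. The selected level is then at most $j^*$, so the estimate is accurate.

**Coordinator model, $\lambda\ge dk$.** Send $A$ to every site and proceed as above, with exact counts. This uses $\tilde O(sdk)$ bits.

**Coordinator model, $\lambda<dk$.** Site $i$ divides its points into at most $k$ groups according to an optimal clustering of $X_i$, and lists them group by group. It sends the group sizes and one sketch of the whole list, using Fact 2.5 with $\gamma=1/2$ and $\beta=\delta'/(2sk^k)$. This takes $\tilde O(k+\lambda)$ bits.

Each of the at most $k^k$ maps from groups to $A$ defines a list of anchors, which the coordinator can sketch itself. It selects the map with the smallest estimated cost $\tilde R_i$. Except with probability $\delta'/(2s)$, all these estimates are accurate. The true cost $R_i$ of the selected map is then at most three times the minimum, and $\tilde R_i\in(1\pm\frac12)R_i$. By Fact 2.6, a seed of $\lambda+O(L)$ bits achieves the same with failure probability $\delta'/s$.

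To bound the minimum, send the group with center $y$ to the anchor $a$ nearest to $y$. Every point $x$ of the group satisfies

$$\|x-a\|\le2\|x-y\|+\operatorname{dist}(x,A).$$

The optimal local cost is at most $\operatorname{cost}(X_i,A)$. So by Minkowski's inequality this map costs at most $3^z\operatorname{cost}(X_i,A)$. This proves the first claim. The coordinator knows the counts exactly.

To sample, choose site $i$ in proportion to $\tilde R_i$, which happens with probability at least $R_i/(3R)$. Then use the standard descent of a balanced binary tree over its list. At each node, the site sends fresh sketches of the two children, with $\gamma=1/(4L)$ and $\beta=\varepsilon^4/(2n)$. The coordinator chooses a child in proportion to its estimated cost, or arbitrarily if both estimates are zero.

Regard the sketches of all nodes, at all sites, as drawn in advance. They determine $q$, and the coordinator learns $q_t$ along the chosen path. With probability at least $1-\varepsilon^4$, all the estimates are accurate, and then

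$$q_t\ge(1-2\gamma)^L\,\frac{r_t^z}{3R}\ge\frac{r_t^z}{6R}. \qquad∎$$

### 6.2 Estimating All Costs

We first estimate one distance, with error proportional to the point's distance from its anchor.

**Lemma 6.2.** *Suppose a site holds a grid point $x$ and the referee holds a grid point $a$. Let $r=\|x-a\|$ and $\varepsilon/2\le\gamma\le1/2$. With shared coins, the site can send $\tilde O(\gamma^{-2})$ bits from which the referee computes a number $\hat D(C)\ge0$ for every $C$. For each fixed $C$ of at most $k$ centers, $|\hat D(C)-\operatorname{dist}(x,C)|\le\gamma r$ with probability at least $1-\varepsilon^4$.*

*Proof.* The site sends $Gx$, where $G$ is a normalized sign matrix with $O(L/\gamma^2)$ rows. The referee obtains $Gv$ for $v=x-a$.

For $c\in C$, write $c-a=be$ with $b\ge0$ and $\|e\|=1$. Put $p=\langle v,e\rangle$ and $y=\|v-pe\|$, so that $\|x-c\|=\sqrt{(b-p)^2+y^2}$. The referee substitutes

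$$\hat p=\langle Gv,Ge\rangle,\qquad \hat y=\|Gv-\hat p\,Ge\|$$

into this formula and takes the minimum over $c$.

Let $\theta=\gamma/4$. By Fact 2.4, with the required probability $G$ preserves within $1\pm\theta$ the squared norms of $e$, $v-pe$, and $v\pm re$, for every $c\in C$. Polarization then gives $|\hat p-p|\le\theta r$. Consequently $|\hat y-y|\le\theta r+|\hat p-p|\,\|Ge\|\le3\theta r$. The error in each distance is at most $4\theta r$. ∎

**Lemma 6.3.** *Suppose the conclusions of Lemma 6.1 hold with $R>0$. Let $\mathcal N$ be a fixed family of $2^{O(dkL)}$ sets of at most $k$ centers. Using private coins and $\tilde O((dk+\lambda)/\varepsilon^2)$ bits, the referee obtains a function $F$ such that, with probability at least $1-\delta'$,*

$$|F(C)-\operatorname{cost}(X,C)|\le100\varepsilon\,(\operatorname{cost}(X,C)+R)\qquad\text{for all }C\in\mathcal N. \tag{2}$$

*Proof.* Let $J=\lceil\log(1/\varepsilon)\rceil$ and $N_\ell=\lceil J4^{-\ell}/\varepsilon^2\rceil$. One *trial* does the following $N_\ell$ times for each level $\ell\in[J]$.

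- Call Sample to obtain an index $t$.
- Apply Lemma 6.2 with fresh coins and accuracies $2^{-\ell}$ and $2^{-(\ell-1)}$, obtaining $\hat D_\ell$ and $\hat D_{\ell-1}$. At level zero, use $\hat D_0(C)=\operatorname{dist}(a_t,C)$.
- Record $Z(C)=(\hat D_\ell(C)^z-\hat D_{\ell-1}(C)^z)/q_t$.

The trial's estimate is $\sum_a\tilde n_a\operatorname{dist}(a,C)^z$ plus the sum, over the levels, of the average of $Z(C)$ at that level. Its messages do not depend on $C$. Their total length is $\sum_\ell N_\ell\,\tilde O(4^\ell)=\tilde O(\varepsilon^{-2})$.

Fix $C$, and define

$$D_t=\operatorname{dist}(x_t,C),\qquad V=\sum_t(D_t+r_t)^z,\qquad \omega_t=2r_t(D_t+r_t)^{z-1}.$$

Then $R\le V\le2(\operatorname{cost}(X,C)+R)$ and $\sum_t\omega_t\le2V$.

For the analysis, condition on every $q$ being good, which preserves independence between samples. Also clip each $\hat D_\ell$ to the interval $D_t\pm2^{-\ell}r_t$. These changes affect the outcome with probability at most $3\varepsilon^4\sum_\ell N_\ell\le0.1$. After clipping, $|\hat D_\ell^z-D_t^z|\le2^{-\ell}\omega_t$ for every $\ell\ge0$.

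Points with $r_t=0$ contribute zero, and all other points have $q_t>0$. So the expectations of the level averages telescope to

$$\sum_t\big(\mathbb E[\hat D_J^z\mid t]-\operatorname{dist}(a_t,C)^z\big).$$

Stopping at level $J$ causes bias at most $2\varepsilon V$. The approximate counts cause error at most $\varepsilon V$.

For the variance, $z\le2$ gives

$$\sum_{t:\,r_t>0}\frac{\omega_t^2}{q_t}\le24R\sum_{t:\,r_t>0}r_t^{2-z}(D_t+r_t)^{2z-2}\le24V^2 .$$

At level $\ell$ we have $|Z|\le3\cdot2^{-\ell}\omega_t/q_t$, so $\mathbb EZ^2\le216\cdot4^{-\ell}V^2$. The trial therefore has variance at most $216\varepsilon^2V^2$. By Chebyshev's inequality, it is within $47\varepsilon V$ of its mean with probability at least $0.9$. Altogether, the actual trial has error at most $50\varepsilon V$ with probability at least $0.8$.

The input, the set $A$, the set-up transcript, and $C\in\mathcal N$ can be described with $2^{O(L)}$ bits. By Fact 2.6, a trial can therefore run from an $O(L)$-bit seed and still succeed with probability at least $0.6$. The referee includes this seed in each request, so sites that are not sampled receive nothing.

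Let $F$ be the median of $O(dkL+\lambda)$ independent trials. A Chernoff bound and a union bound over $\mathcal N$ give (2). ∎

### 6.3 $(1+\varepsilon)$-Coreset Construction

Put $W=\Delta\sqrt d$. Let $\mathcal N$ consist of the nonempty sets of at most $k$ points of the lattice $\lceil nd/\varepsilon\rceil^{-1}\mathbb Z^d$ that lie within distance $3W/\varepsilon$ of the all-ones point $\mathbf 1$. This family has size $2^{O(dkL)}$ and includes every nonempty set of at most $k$ grid points.

**Lemma 6.4.** *Let $X$ and $X'$ be grid datasets of the same size, at most $n$, each with more than $k$ distinct points. If their costs agree within $1\pm O(\varepsilon)$ on $\mathcal N$, then they agree within $1\pm O(\varepsilon)$ on all sets of at most $k$ centers.*

*Proof.* If $\operatorname{dist}(\mathbf 1,C)>W/\varepsilon$, every grid point is at distance $(1\pm\varepsilon)\operatorname{dist}(\mathbf 1,C)$ from $C$, and the claim follows.

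Otherwise, centers farther than $W/\varepsilon+2W$ from $\mathbf 1$ serve no grid point. Delete them and round the rest to the lattice, obtaining a member of $\mathcal N$. Each center moves by at most $\varepsilon/(2n)$, so $\operatorname{cost}^{1/z}$ changes by at most $\varepsilon/2$. In either dataset, two distinct grid points share a center, so $\operatorname{cost}^{1/z}\ge1/2$. The relative change is therefore $O(\varepsilon)$. ∎

> **Algorithm 1: Coreset with failure probability $2^{-\lambda}$**
>
> 1. Set $A=\{\mathbf 1\}$.
> 2. Repeat $\lceil2L\rceil+2$ times:
>    - Anchor the points to $A$ by Lemma 6.1. If $R=0$, return $A$ with weights $\tilde n_a$.
>    - Obtain $F$ by Lemma 6.3.
>    - Replace $A$ by a set of at most $k$ grid points that minimizes $F$.
> 3. Find a grid dataset $X'$ with $|X'|=|X|$ and more than $k$ distinct points, such that the last $F$ satisfies $F(C)\in(1\pm32500\varepsilon)\operatorname{cost}(X',C)$ for all $C\in\mathcal N$.
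> 4. Return a smallest $(1+\varepsilon)$-coreset of $X'$.

**Theorem 6.5.** *For $1\le z\le2$ and every $\delta\in[0,1/3]$, a $(1+\varepsilon)$-coreset can be produced with failure probability at most $\delta$ using $\tilde O(P+\min\{dk+\lambda,sdk\}/\varepsilon^2)$ bits.*

*Proof.* First let $\lambda\le2sdk$. Algorithm 1 has $O(L)$ iterations, so Lemmas 6.1 and 6.3 give the communication bound. With probability at least $1-\delta$, all their conclusions hold. We condition on this event. If the algorithm stops with $R=0$, every point equals its anchor and the output is a coreset.

Replacing each optimal center by its nearest data point shows that some set of grid points has cost at most $4\,\mathrm{OPT}$. By (2), the new set $A'$ in an iteration satisfies

$$(1-100\varepsilon)\operatorname{cost}(X,A')\le4(1+100\varepsilon)\,\mathrm{OPT}+200\varepsilon R .$$

Since $R\le27\operatorname{cost}(X,A)$ and $\varepsilon$ is small,

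$$\operatorname{cost}(X,A')\le5\,\mathrm{OPT}+\tfrac12\operatorname{cost}(X,A).$$

The initial cost is at most $2^{2L}$. So the last iteration begins with $\operatorname{cost}(X,A)\le10\,\mathrm{OPT}+1/2$.

If $\mathrm{OPT}=0$, this cost is zero, because a positive cost with grid centers is at least one. Then $R=0$ and the algorithm stops.

Otherwise $\mathrm{OPT}\ge1/4$, so $R\le27\cdot12\,\mathrm{OPT}=324\,\mathrm{OPT}$. By (2), $X$ itself is a candidate in Step 3. By Lemma 6.4, every candidate has the same costs as $X$ within $1\pm O(\varepsilon)$. Rescaling $\varepsilon$ by a constant finishes this case.

For $\lambda>2sdk$ we use a deterministic protocol. Apply the case just proved to one site with $\delta=1/3$, in the blackboard model. It shows that every dataset has a transcript of $\tilde O(dk/\varepsilon^2)$ bits that decodes to a coreset. Each site finds such a transcript for its own data by exhaustive search and sends it. The union of the decoded coresets is a coreset of $X$, and the total cost is $\tilde O(sdk/\varepsilon^2)$. ∎

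Theorem 6.5 gives the upper bounds in Theorems 1.1 and 1.2 and completes their proofs.
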